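# Convergence rate and asymptotic normality of distributed dual averaging without uniqueness or nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed dual averaging algorithm for constrained convex stochastic optimization over a random network, with step-sizes of order $k^{-\alpha}$, $1/2<\alpha<1$. Existing rates and limit laws for its estimates assume a unique, nondegenerate solution that satisfies a second-order condition. We first prove that, for every semialgebraic problem on a compact convex set and every strongly convex Hölder continuous regularizer, the agents converge almost surely to a common solution at a polynomial rate. The objective may be nonsmooth, the constraints curved, and the solution set of any dimension. Every exponent below $\big(\frac1{\alpha-1/2}+\frac{\Lambda}{1-\alpha}\big)^{-1}$ is attained, where $\Lambda$ depends only on the problem and the regularizer, and neither term can be removed. For analytic objectives and $\alpha$ close to $1/2$, every exponent below the optimal value $\alpha-1/2$ is attained. We then establish a mixed normal limit law at this scale, which covers limits on the curved boundary of the solution set. In this regime, averaging the iterates increases the limit covariance by the factor $2/(3-2\alpha)$. Examples show that the restriction on $\alpha$ is necessary.

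## 1 Introduction

In distributed stochastic optimization, agents minimize a sum of private objective functions using noisy gradients and messages from their neighbors. Dual averaging, introduced by Nesterov [2] and adapted to networks in [3], is a standard method when the agents share a constraint set. Each agent mixes and accumulates gradients in a dual variable, and obtains its estimate through a mirror map. Lazy projected gradient and matrix exponentiated gradient are special cases. Bounds on objective values are well understood. They do not say how fast the estimates approach a limit, or how they fluctuate around it.

These two questions have been answered for regular problems. Building on [5], Duchi and Ruan [6] proved that dual averaging identifies the active constraints and, for linear constraints, is asymptotically efficient after averaging. Davis, Drusvyatskiy and Jiang [7] obtained efficiency for projected stochastic gradient with nonlinear constraints. Zhao, Chen and Liu [1], whose work is our starting point, treated the distributed algorithm. For step-sizes $\alpha_k=ak^{-\alpha}$ with $2/3<\alpha<1$, they proved asymptotic normality and the almost sure rate $o(\alpha_k^\delta)$ for $\delta<1-1/(2\alpha)$. They assume polyhedral constraints, the Euclidean regularizer, a smooth objective, restricted strong convexity and strict complementarity. The rates for general mirror maps in [8] also rest on a second-order condition at an isolated solution.

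Much less is known when the solution is not unique. The convergence theorem of [1] then uses the reciprocity condition of [9]. Pauwels [10] showed that, for continuous Legendre regularizers on a compact set, this condition holds only on polytopes, and noted that other domains need different arguments. Bolte and Pauwels [11] constructed a nonconvergent mirror descent sequence. Łojasiewicz inequalities give rates for unconstrained stochastic gradient descent with non-isolated minima [12], and convergence for a normal map method [13]. Iterate convergence of Bregman proximal methods is studied in [14], and that of the continuous-time dynamics for analytic objectives on polytopes in [15]. On curved sets the obstacle is that the dual variable is unbounded. The mirror map degenerates along the trajectory, and a small objective gap no longer controls the motion along the solution set.

This paper develops a rate and distribution theory that needs no uniqueness, constraint qualification or second-order condition. The contributions are as follows.

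- **(a)** Theorem 1 gives a polynomial almost sure rate for every compact convex problem definable in a polynomially bounded o-minimal structure. This class contains all semialgebraic problems and all analytic objectives on semialgebraic sets. The exponent does not depend on the network. We know of no earlier rate of this generality, even for one agent with exact gradients.
- **(b)** Theorem 2 shows that, for $\alpha$ below a threshold, the rate of [1] survives without the regularity conditions used there. It holds for all objectives that are convex and analytic on $\mathbb R^d$, and for nonsmooth objectives whenever the limit lies in the relative interior of the solution set.
- **(c)** Theorems 3 and 4 give mixed normal limits for the estimates and their averages. When noise moves the estimates along the solution set, the error has order $\alpha_k\sqrt k$ rather than $\sqrt{\alpha_k}$, and averaging makes it larger.

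The proofs rest on two steps. First, the sublevel sets of $f$ are asymptotically self-similar under a linear group of dilations. This is related to the normal form of Schulz [16] for smooth convex functions of finite type. It yields a contraction of the Fenchel coupling, but at a solution that changes with time. Second, a determinant argument of the kind used in stochastic regression [17] turns these moving contractions into a rate.

Section 2 describes the problem and the algorithm. Section 3 proves the almost sure rates, Section 4 proves the limit laws, and Section 5 gives examples. Proofs of the lemmas are in the Appendix.

**Notations and basic definitions.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the vector of ones, and $\operatorname{ri}$ and $\operatorname{aff}$ for relative interior and affine hull. For a symmetric matrix $H$, $\tau^H:=\exp(H\log\tau)$. The letter $C$ denotes a deterministic constant and $K$ an almost surely (a.s.) finite random constant. Both may change between lines, and constants in $O(\cdot)$ may be random. *Definable* refers to one fixed polynomially bounded o-minimal expansion of the real field (Appendix H). For a random matrix $S$, we say that $Y_k\to N(0,S)$ *stably on an event $\mathcal B$* if
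$$\mathbb E[1_{\mathcal B'}e^{i\langle u,Y_k\rangle}]\to\mathbb E[1_{\mathcal B'}e^{-u^TSu/2}]$$
for all $u$ and all events $\mathcal B'\subset\mathcal B$.

## 2 Distributed optimization problem and dual averaging method

The $m$ agents solve
$$\min_{x\in\mathcal X}\ f(x)=\sum_{j=1}^mf_j(x).\tag{1}$$
Here $\mathcal X\subset\mathbb R^d$ is compact and convex, and each $f_j$ is finite and convex on an open convex set containing $\mathcal X$. Let $f^*$ be the optimal value, $\mathcal X^*$ the solution set, and $\Delta(x):=f(x)-f^*$. Let $\mathcal Y$ be the linear space parallel to $\operatorname{aff}\mathcal X^*$, let $P$ be the orthogonal projector onto $\mathcal Y$, and put $z^\perp:=z-Pz$.

For a continuous $\sigma$-strongly convex regularizer $\psi$ on $\mathcal X$, the mirror map and the Fenchel coupling are
$$Q(z):=\operatorname*{argmax}_{x\in\mathcal X}\{\langle z,x\rangle-\psi(x)\},\qquad R(x,z):=\psi(x)-\psi(Q(z))-\langle z,x-Q(z)\rangle .$$

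**Algorithm 1 (distributed dual averaging [1]).** Agent $j$ starts from a deterministic $z_{j,0}$. At time $k\ge1$ it draws a sample $\xi_{j,k}$ and computes
$$x_{j,k}=Q(z_{j,k-1}),\qquad z_{j,k}=\sum_{i=1}^m[A_k]_{ji}z_{i,k-1}-\alpha_kG_j(x_{j,k};\xi_{j,k}),\tag{2}$$
where $A_k$ is the weight matrix and $G_j$ is a stochastic subgradient of $f_j$.

The map $Q$ is $1/\sigma$-Lipschitz, $R(Q(z),z)=0$, and [2, 9]
$$R(x,z)\ge\frac\sigma2\|x-Q(z)\|^2,\qquad R(x,z')\le R(x,z)+\langle z'-z,Q(z)-x\rangle+\frac{\|z'-z\|^2}{2\sigma}.\tag{3}$$
Define $Q_*$ and $R_*$ in the same way with $\mathcal X^*$ in place of $\mathcal X$. They satisfy (3), depend on $z$ only through $Pz$, and obey
$$R(q,z)=R(Q_*(z),z)+R_*(q,z),\qquad q\in\mathcal X^*.\tag{4}$$

Reciprocity asks that $Q(z_k)\to x$ imply $R(x,z_k)\to0$. It fails even for the Euclidean regularizer on the unit disc, as $z_k=k(\cos k^{-1/4},\sin k^{-1/4})$ shows. We do not assume it.

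In the proofs we translate $\mathcal X$ so that $0\in\mathcal X^*$. We also assume that $\mathcal X$ spans $\mathbb R^d$, since projecting all dual vectors onto its span does not change the estimates. The $\sigma$-algebra generated by the samples and weights up to time $k$ is $\mathcal F_k$.

## 3 Almost sure convergence and convergence rate

### 3.1 A polynomial rate for every definable problem

**Assumption 1 (objective function).** The graph of $f$ over $\mathcal X$ is definable.

**Assumption 2 (regularizer).** $\psi$ is Hölder continuous on $\mathcal X$ with some exponent $\chi_0\in(0,1]$.

The regularizer need not be definable. The Euclidean regularizer and the negative Shannon and von Neumann entropies all qualify.

**Assumption 3 (samples).** The $\xi_{j,k}$ are independent, and $\xi_{j,k}$ is distributed as $\xi_j$. For $x\in\mathcal X$, $g_j(x):=\mathbb E\,G_j(x;\xi_j)\in\partial f_j(x)$. Moreover $\sup_{x\in\mathcal X}\mathbb E\|G_j(x;\xi_j)\|^p<\infty$ for some $p\ge2$.

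**Assumption 4 (weight matrices).** The $A_k$ are nonnegative, independent of each other and of the samples, and satisfy
$$A_k\mathbf 1=\mathbf 1,\qquad\mathbf 1^T\mathbb EA_k=\mathbf 1^T,\qquad\rho:=\sup_k\big\|\mathbb E[A_k^T(I-\mathbf 1\mathbf 1^T/m)A_k]\big\|<1 .$$

As in [1, 4], the columns need to sum to one only in mean, so broadcast gossip is allowed.

**Assumption 5 (step-size).** $\alpha_k=ak^{-\alpha}$ with $a>0$ and $1/2<\alpha<1$.

Put $\varepsilon:=\alpha-\frac12$, $\gamma_k:=\alpha_k/m$ and $\Gamma_k:=\sum_{t\le k}\gamma_t$. Following [1], we use the reference sequences
$$\bar z_k:=\frac1m\sum_jz_{j,k},\qquad\bar x_{k+1}:=Q(\bar z_k),\qquad\omega_k^2:=\sum_j\|z_{j,k}-\bar z_k\|^2 .$$
Note that $\|x_{j,k}-\bar x_k\|\le\omega_{k-1}/\sigma$.

**Lemma 1.** *Suppose Assumptions 3–5 hold.*

*(i) We have $\bar z_k=\bar z_{k-1}-\gamma_k\sum_jg_j(x_{j,k})+\eta_k$, where $\eta_k$ is a martingale difference sequence. There are $\nu_k\ge0$ such that $\mathbb E[\omega_k^2+\|\eta_k\|^2+\nu_k]\le C\alpha_k^2$ and, for all $k\le l$ and $x\in\mathcal X$,*
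$$R(x,\bar z_l)+\sum_{t=k+1}^l\gamma_t\Delta(\bar x_t)\le R(x,\bar z_k)+(\Gamma_l-\Gamma_k)\Delta(x)+\mathcal E_{k,l}(x),\tag{5}$$
*where $\mathcal E_{k,l}(x):=\sum_{t=k+1}^l(\langle\eta_t,\bar x_t-x\rangle+\nu_t)$.*

*(ii) Fix $0<s<\varepsilon$ and $0\le\delta\le s$. Almost surely, $\omega_k+\sup_l\|\sum_{t=k+1}^l\eta_t\|=O(k^{-s})$. Almost surely, if $\|\bar x_t-x^\circ\|=O(t^{-\delta})$ for some $x^\circ\in\mathcal X$, then*
$$\sup_{l\ge k}|\mathcal E_{k,l}(x)|\le Kk^{-s}\big(k^{-\delta}+\|x-x^\circ\|\big)\qquad\text{for all }k\ge1,\ x\in\mathcal X.\tag{6}$$

The proof is in Appendix A. The case $\delta=0$ always applies, and gives
$$R(x,\bar z_l)\le K+\Gamma_l\Delta(x)\quad\text{for all }x,l,\qquad\sum_t\gamma_t\Delta(\bar x_t)<\infty.\tag{7}$$

Thus the coupling stays bounded on the sublevel set of height $1/\Gamma_l$, although $\bar z_l$ may diverge. To exploit this we need the shape of small sublevel sets. For $0<\tau\le1$ put
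$$L_\tau:=\{x\in\mathcal X:\Delta(x)\le\tau\},\qquad w_\tau(z):=\max_{x\in L_\tau}|\langle z,x\rangle|,\qquad\bar R_\tau(z):=1+\max_{x\in L_\tau}R(x,z).$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. There are constants $C_1\ge2$, $b_0\in(0,1]$ and $b:=\chi_0b_0$, a symmetric matrix $H$ with kernel $\mathcal Y$ whose nonzero eigenvalues are at least $b_0$, and a compact convex definable set $L_*$ with $PL_*=\mathcal X^*$, such that the following hold for all $z$ and $\tau\in(0,1]$.*

*(i) The Hausdorff distance $h(\tau)$ between $\tau^{-H}L_\tau$ and $L_*$ is at most $C_1\tau^{b_0}$. Also $\|\tau^Hz\|\le C_1w_\tau(z)$ and $w_\tau(z)\le C_1\bar R_\tau(z)$.*

*(ii) Call $x\in L_\tau$ a $\tau$-lift of $y\in L_*$ if $\|\tau^{-H}x-y\|\le h(\tau)$. In that case $\|x-Py\|\le C_1\tau^{b_0}$ and*
$$\big|R(x,z)-R(Py,z)+\langle\tau^Hz^\perp,y\rangle\big|\le C_1\tau^b\bar R_\tau(z).\tag{8}$$

*(iii) If $x(u)$ is a $u$-lift of the same $y$ for every $u\in(0,1]$, then for $0<u\le v\le1$,*
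$$|R(x(u),z)-R(Py,z)|\le C_1\Big(\frac uv\Big)^b\sup_{0<u'\le v}R(x(u'),z)+C_1v^b\bar R_v(z).\tag{9}$$

The proof is in Appendix B. Every $y\in L_*$ has a $\tau$-lift, and every $x\in L_\tau$ is a $\tau$-lift of some $y$.

Fix $M\ge4$ such that $\kappa:=C_1M^{-b}\le1/4$, and set $\theta:=(2M+1)/(2M+2)$. Choose $c_0>0$ so small that
$$M^{-2c_0}>\theta,\qquad M^{-c_0}\ge\big(1+(1-\theta)^2\big)^{-1/(2d+2)}.\tag{10}$$
These constants depend only on $\mathcal X,f,\psi$. Put $\lambda:=c_0(1-\alpha)$.

Divide time into epochs by $k_n:=\min\{k:\Gamma_k\ge M^n\}$ for $n\ge0$, and set $k_n:=k_0$ for $n<0$. Then $k_n\asymp M^{n/(1-\alpha)}$ and $k_n^{-\lambda}\asymp M^{-c_0n}$. Our Lyapunov function is
$$U_n(q):=\sum_{i\ge0}\kappa^iR(q,\bar z_{k_{n-i}}),\qquad q\in\mathcal X^*.$$
By (7), $0\le U_n\le K$. The difference $U_{n-1}-U_n$ is affine in $q$, because the terms $\psi(q)$ cancel.

**Lemma 3.** *Suppose Assumptions 1–5 hold. Fix $0<s<\min\{\varepsilon,\lambda\}$ and $0\le\delta\le s$. Almost surely, if $\|\bar x_t-x^\circ\|=O(t^{-\delta})$, then for all large $n$*
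$$U_n(q)\le U_{n-1}(q)+Kk_n^{-s}\big(k_n^{-\delta}+\|q-x^\circ\|\big)\qquad\text{for all }q\in\mathcal X^*,\tag{11}$$
*and there is $q_n\in\mathcal X^*$ with*
$$\|q_n-x^\circ\|\le Kk_n^{-\delta},\qquad U_n(q_n)\le\theta\,U_{n-1}(q_n)+Kk_n^{-s-\delta}.\tag{12}$$

The proof is in Appendix C. Since $q_n$ changes with $n$, inequality (12) cannot simply be iterated. The next lemma, proved in Appendix D, overcomes this.

**Lemma 4.** *Let $q_1,\dots,q_N\in\mathbb R^d$, let $B_1,\dots,B_N$ be affine functions that are nonnegative at these points, and let $v,c,T>0$. Suppose that for every $n$*
$$B_n(q_n)\ge c\Big(v+\sum_{i>n}B_i(q_n)\Big),\qquad v+\sum_{i=1}^NB_i(q_n)\le T .$$
*Then $v\le\sqrt{d+1}\;T\,(1+c^2)^{-N/(2d+2)}$.*

Let $V_k:=\min_{q\in\mathcal X^*}R(q,\bar z_k)$.

**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $\Lambda:=5/c_0$, a constant depending only on $\mathcal X,f,\psi$. There is a random point $x^*\in\mathcal X^*$ such that, for every $j$ and every*
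$$0<\delta<\Big(\frac1{\alpha-1/2}+\frac\Lambda{1-\alpha}\Big)^{-1},\tag{13}$$
*almost surely $\|x_{j,k}-x^*\|+\|\bar x_k-x^*\|=O(k^{-\delta})$ and $V_k=O(k^{-2\delta})$.*

*Proof.* Fix $0<s<\min\{\varepsilon,\lambda\}$. Suppose that $\|\bar x_t-x^\circ\|=O(t^{-\delta})$ a.s. for some $\delta\in[0,s]$ and some random $x^\circ$. This is true for $\delta=0$. We show that the conclusions then hold with any exponent $\delta'>0$ satisfying
$$\frac1{2\delta'}>\frac1{s+\delta}+\frac1\lambda.\tag{14}$$

Define $\beta\in(0,1)$ by $\beta\lambda=(1-\beta)(s+\delta)$. Then (14) says that $2\delta'<\beta\lambda$. For large $N$ put $N':=\lfloor(1-\beta)N\rfloor$ and $\mu_N:=\min_{\mathcal X^*}U_N$. By Lemma 3 there is $h_N=O(k_{N'}^{-s-\delta})=O(k_N^{-\beta\lambda})$, $h_N\ge0$, such that the affine functions
$$B_n:=U_{n-1}-U_n+h_N,\qquad N'<n\le N,$$
are nonnegative at $q_{N'+1},\dots,q_N$ and satisfy $B_n(q_n)\ge(1-\theta)U_{n-1}(q_n)$.

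Set $v:=\mu_N-Nh_N$. Telescoping gives $U_{n-1}\ge v+\sum_{i=n}^NB_i$ on $\mathcal X^*$. If $v>0$, Lemma 4 applies with $c=1-\theta$ and $T=\max U_{N'}\le K$. By (10) it gives $v=O(M^{-c_0\beta N})=O(k_N^{-\beta\lambda})$. Whatever the sign of $v$, we obtain
$$\mu_N=O(Nk_N^{-\beta\lambda})=O(k_N^{-2\delta'}).$$

Let $q$ minimize $U_N$. Then $R(q,\bar z_{k_N})\le\mu_N$, so (3) gives $\|q-x^\circ\|=O(\sqrt{\mu_N}+k_N^{-\delta})$. By (5) and (6),
$$\sup_{l\ge k_N}R(q,\bar z_l)=O(\mu_N+k_N^{-s-\delta})=O(k_N^{-2\delta'}).$$
Hence all $\bar x_t$ with $t>k_N$ lie within $O(k_N^{-\delta'})$ of one point of $\mathcal X^*$. The sequence is therefore Cauchy, with a limit $x^*\in\mathcal X^*$. Since $k_{N+1}/k_N$ is bounded, $\|\bar x_k-x^*\|=O(k^{-\delta'})$ and $V_k=O(k^{-2\delta'})$. As $\delta'<s$, Lemma 1(ii) transfers the rate to each $x_{j,k}$.

The first application produces a positive exponent. For $\delta>0$ we have $\frac1{s+\delta}\le\frac14(\frac1s+\frac1\delta)$, so (14) allows any $\delta'$ with
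$$\frac1{\delta'}>\frac12\Big(\frac1s+\frac1\delta\Big)+\frac2\lambda .$$
Finitely many further applications reach any exponent whose reciprocal exceeds $1/s+4/\lambda$. Letting $s$ increase to $\min\{\varepsilon,\lambda\}$ covers every $\delta$ with $1/\delta>1/\varepsilon+5/\lambda$, which is (13). ∎

The argument for $\bar x_k$ uses only (5), (6) and $\Gamma_k\asymp k^{1-\alpha}$. It therefore also covers one agent with exact $L$-Lipschitz gradients and a constant step $\gamma\le\sigma/L$. In that case the standard inequality $R(x,z_k)+\gamma\Delta(x_{k+1})\le R(x,z_{k-1})+\gamma\Delta(x)$ shows that $\Delta(x_k)$ is nonincreasing and $O(1/k)$. So (5) holds with error $O(1/k)$, and the iterates converge at a polynomial rate.

### 3.2 The optimal exponent

As $\alpha\downarrow1/2$, the bound in (13) equals $\varepsilon-O(\varepsilon^2)$. We now remove the second-order loss in two broad cases.

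Put $\zeta_k:=P\bar z_k$. By (5) and (6), $R(q,\bar z_k)$ converges for every $q\in\mathcal X^*$. Since $R(q,\bar z_k)-R(0,\bar z_k)=\psi(q)-\psi(0)-\langle\zeta_k,q\rangle$, the sequence $\zeta_k$ has an a.s. limit $\zeta_\infty$. The minimum $V_k$ is attained at $Q_*(\zeta_k)$. Thus (3), (4) and Theorem 1 give
$$x^*=Q_*(\zeta_\infty),\qquad R(x^*,\bar z_k)\le V_k+\frac{\|\zeta_k-\zeta_\infty\|^2}{2\sigma}\to0.\tag{15}$$

Say that $f$ is *invariant along its solutions* if every $f_j$ is finite and convex on $\mathbb R^d$ and $f$ is constant on $\operatorname{aff}\mathcal X^*$. This holds whenever the $f_j$ are convex and real analytic on $\mathbb R^d$.

**Theorem 2.** *Suppose Assumptions 1–5 hold and $\alpha\le\alpha_0:=(1+2c_0)/(2+2c_0)$. Almost surely on the event $\{x^*\in\operatorname{ri}\mathcal X^*\}$, for every $0<s<\alpha-1/2$ and every $j$, we have $\|x_{j,k}-x^*\|=O(k^{-s})$ and*
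$$R(x^*,\bar z_k)+\sum_{t>k}\gamma_t\Delta(\bar x_t)+\Big\|\zeta_\infty-\zeta_k-\sum_{t>k}P\eta_t\Big\|=O(k^{-2s}).\tag{16}$$
*If $f$ is invariant along its solutions, these conclusions hold with probability one.*

*Proof.* The condition $\alpha\le\alpha_0$ means $\varepsilon\le\lambda$. Fix $s<\varepsilon$. We first show that if $\|\bar x_t-x^*\|=O(t^{-\delta})$ with $0\le\delta\le s$, then
$$\Big\|\zeta_\infty-\zeta_k-\sum_{t>k}P\eta_t\Big\|\le K\big(R(x^*,\bar z_k)+k^{-s-\delta}\big).\tag{17}$$
For $q\in\mathcal X^*$, inequality (5) implies
$$\Big\langle\zeta_l-\zeta_k-\sum_{t=k+1}^lP\eta_t,\ x^*-q\Big\rangle\le R(x^*,\bar z_k)+\mathcal E_{k,l}(x^*).$$
If $x^*\in\operatorname{ri}\mathcal X^*$, the vectors $x^*-q$ fill a ball around the origin in $\mathcal Y$, and (17) follows from (6).

If $f$ is invariant along its solutions, each $f_j$ is both convex and concave on $\mathcal Y$, hence affine there. All its subgradients then have the same projection onto $\mathcal Y$, and these projections sum to zero over $j$. So the left side of (17) vanishes.

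Theorem 1, (15) and (17) give $R(x^*,\bar z_k)\le V_k+Kk^{-2s}+KR(x^*,\bar z_k)^2$. Hence $R(x^*,\bar z_k)=O(k^{-2\delta})$ for some deterministic $\delta\in(0,s]$. Given any such $\delta$, (17) yields $\|\zeta_k-\zeta_\infty\|=O(k^{-\delta_1})$ with $\delta_1:=\min\{s,2\delta\}$.

Apply Lemma 3 with $x^\circ=x^*$, and use the identity
$$R(q,\bar z_k)=R(x^*,\bar z_k)+R_*(q,\zeta_\infty)+\langle\zeta_\infty-\zeta_k,q-x^*\rangle,\qquad q\in\mathcal X^*.$$
For both $i=n-1$ and $i=n$ it gives
$$U_i(q_n)=U_i(x^*)+\frac{R_*(q_n,\zeta_\infty)}{1-\kappa}+O(k_n^{-\delta_1-\delta}).$$
The middle term is nonnegative and is the same for both indices. So (12) becomes
$$U_n(x^*)\le\theta\,U_{n-1}(x^*)+O(k_n^{-\delta_1-\delta}).$$
Since $\delta_1+\delta\le2\lambda$ and $\theta<M^{-2c_0}$, it follows that $U_n(x^*)=O(k_n^{-\delta_1-\delta})$. By (5) and (6), $R(x^*,\bar z_k)=O(k^{-\delta_1-\delta})$ at all times $k$.

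We may thus replace $\delta$ by $(\delta+\min\{s,2\delta\})/2$. The iterates of this map increase to $s$, and $s<\varepsilon$ was arbitrary. This bounds the first term of (16). The other two terms are bounded by (5), (6) and (17). The rate for $x_{j,k}$ follows from (3) and Lemma 1(ii). ∎

In terms of the step-size, Theorem 2 states that $\|x_{j,k}-x^*\|=o(\alpha_k^\delta)$ for every $\delta<1-1/(2\alpha)$. This is the rate of [1, Theorem 2]. The theorem includes every definable problem with a unique solution. For a general nonsmooth objective with a limit on the relative boundary of $\mathcal X^*$, we prove only (13).

## 4 Asymptotic normality and the effect of averaging

We strengthen the conditions on the noise and the weights as in [1].

**Assumption 6 (stronger conditions on samples and weights).** Assumption 3 holds with $p>2$, the $A_k$ are doubly stochastic, and each map $x\mapsto\operatorname{Cov}G_j(x;\xi_j)$ is continuous at the points of $\mathcal X^*$.

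Put
$$\Sigma(x):=\frac1{m^2}\sum_{j=1}^mP\operatorname{Cov}\big(G_j(x;\xi_j)\big)P,\qquad r_k^2:=\sum_{t\ge k}\alpha_t^2\sim\frac{a^2k^{-2\varepsilon}}{2\varepsilon}.$$

**Assumption 7 (location of the limit).** One of the following holds.

- (i) The restriction of $\psi$ to $\operatorname{ri}\mathcal X^*$ is $C^2$. In this case let $\mathcal B:=\{x^*\in\operatorname{ri}\mathcal X^*\}$.
- (ii) Every $f_j$ is convex and real analytic on $\mathbb R^d$, $\psi$ is definable, and $\Sigma(x)$ is positive definite on $\mathcal Y$ for all $x\in\mathcal X^*$. In this case let $\mathcal B$ be the whole sample space.

Case (i) permits nonsmooth objectives. Case (ii) includes the Euclidean regularizer, for which the limit can lie on the boundary of $\mathcal X^*$ with positive probability.

The first lemma is a conditional form of the central limit theorem for martingale tails [18].

**Lemma 5.** *Suppose Assumptions 1–6 hold. Let $l_k\to\infty$, and let $a_{k,t}$, $t>l_k$, be deterministic weights with $\sum_ta_{k,t}^2=1$ and $\max_t|a_{k,t}|\to0$. Put $Y_k:=\sum_{t>l_k}a_{k,t}P\eta_t/\alpha_t$. Then for every $u$,*
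$$\mathbb E[e^{i\langle u,Y_k\rangle}\mid\mathcal F_{l_k}]\to e^{-u^T\Sigma(x^*)u/2}\quad\text{in }L^1 .$$
*In particular, $Y_k\to N(0,\Sigma(x^*))$ stably.*

The next lemma takes the place of a constraint qualification. It shows that the noise selects a limit at which the problem is regular.

**Lemma 6.** *Suppose Assumptions 1–6 and 7(ii) hold. There are a closed set $\mathcal Z\subset\mathcal Y$ and an exponent $\chi>0$, depending only on $\mathcal X,f,\psi$, with the following properties.*

*(i) $Q_*$ is $C^1$ on $\mathcal Y\setminus\mathcal Z$. Let $F(\zeta):=\{y\in L_*:Py=Q_*(\zeta)\}$. On each compact subset of $\mathcal Y\setminus\mathcal Z$, $\operatorname{dist}(y,F(\zeta))\le C\|Py-Q_*(\zeta)\|^\chi$ for all $y\in L_*$.*

*(ii) $\mathbb P(\zeta_\infty\in\mathcal Z)=0$.*

*(iii) $|\langle\nabla f(x),x'\rangle|\le C(\Delta(x)+\Delta(x'))$ for all $x,x'\in\mathcal X$.*

On $\mathcal B$, the derivative $D:=\nabla Q_*(\zeta_\infty)$ therefore exists almost surely. In case (ii) this is Lemma 6. In case (i), the inverse function theorem shows that $D$ is the inverse on $\mathcal Y$ of the Hessian of $\psi|_{\mathcal X^*}$ at $x^*$.

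For the rest of this section fix $s$ with $\varepsilon-\varepsilon^2/4<s<\varepsilon$. Call a time $t$ *good* if $\Delta(\bar x_t)\le t^{\varepsilon^2-\alpha}$.

**Lemma 7.** *Suppose Assumptions 1–7 hold. There is $\alpha_1\in(1/2,\alpha_0]$, depending only on $\mathcal X,f,\psi$, such that for $\alpha<\alpha_1$, almost surely on $\mathcal B$, $\bar x_t-Q_*(\zeta_{t-1})=o(r_t)$ along the good times.*

Lemmas 5–7 are proved in Appendices E–G.

**Theorem 3.** *Suppose Assumptions 1–7 hold and $\alpha<\alpha_1$. Then for every $j$,*
$$\frac{x_{j,k}-x^*}{r_k}\longrightarrow N\big(0,\ D\,\Sigma(x^*)D^T\big)\qquad\text{stably on }\mathcal B.\tag{18}$$

*Proof.* All estimates are on $\mathcal B$. Let $I_k$ be the set of integers in $(k-k^{1-\varepsilon^2/2},k]$, and let $k^\circ$ be its first element. Then $\sum_{t\in I_k}\alpha_t^2=O(r_k^2k^{-\varepsilon^2/2})$.

Let $k'$ minimize $\Delta(\bar x_t)$ over $I_k$. By (16),
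$$\Delta(\bar x_{k'})=O\big(k^{-2s-1+\varepsilon^2/2+\alpha}\big)=o(k^{\varepsilon^2-\alpha}),$$
so $k'$ is eventually good. Apply (5) from $k'-1$ to $k-1$ with $x=\bar x_{k'}$. By the minimality of $\Delta(\bar x_{k'})$ and by (3),
$$\frac\sigma2\|\bar x_k-\bar x_{k'}\|^2\le\sum_{t=k'}^{k-1}\langle\eta_t,\bar x_t-\bar x_{k^\circ}\rangle+\Big\langle\sum_{t=k'}^{k-1}\eta_t,\ \bar x_{k^\circ}-\bar x_{k'}\Big\rangle+\sum_{t\in I_k}\nu_t .$$

By Theorem 2 with a slightly larger exponent, eventually $\|\bar x_t-\bar x_{k^\circ}\|\le k^{-s}$ throughout $I_k$. We may therefore insert the predictable indicator of this inequality in the first sum. Doob's maximal inequality over $I_k$ then bounds the first two terms by $O_{\mathbb P}(k^{-s}r_kk^{-\varepsilon^2/4})=o_{\mathbb P}(r_k^2)$. The third term has mean $o(r_k^2)$. Hence $\bar x_k-\bar x_{k'}=o_{\mathbb P}(r_k)$.

Doob's inequality and (16) also give $\zeta_{k-1}-\zeta_{k'-1}=o_{\mathbb P}(r_k)$, and Lemma 1 gives $x_{j,k}-\bar x_k=O_{\mathbb P}(\alpha_k)$. Combining these with Lemma 7 at time $k'$, we get
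$$x_{j,k}=Q_*(\zeta_{k-1})+o_{\mathbb P}(r_k).\tag{19}$$
By (16), $\zeta_{k-1}-\zeta_\infty=-\sum_{t\ge k}P\eta_t+o(r_k)$. Differentiating $Q_*$ at $\zeta_\infty$ yields
$$x_{j,k}-x^*=-D\sum_{t\ge k}P\eta_t+o_{\mathbb P}(r_k).$$
Lemma 5 with $a_{k,t}=-\alpha_t/r_k$ proves (18), since stable convergence permits multiplication by the random matrix $D$. ∎

On the part of $\mathcal B$ where $D\Sigma(x^*)D^T\ne0$, (18) shows that the exponent in Theorem 2 cannot be improved. If the solution is unique, or if there is no noise along $\mathcal Y$, the limit in (18) is zero. Theorem 3 thus complements [1, Theorem 3], which describes the smaller fluctuations around a unique regular solution.

There is also a form of identification in case (ii). Partition $\mathcal X^*$ into finitely many definable pieces, for instance by active constraints or by rank. The proof of Lemma 6(ii) shows that $\zeta_\infty$ a.s. avoids the boundaries of their preimages under $Q_*$. So $Q_*(\zeta_k)$ eventually stays in the piece containing $x^*$. By (19), every agent is within $o_{\mathbb P}(r_k)$ of that piece.

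We next consider the averaged estimates, which are efficient in the setting of [1].

**Theorem 4.** *Under the conditions of Theorem 3, for every $j$,*
$$\frac1{k\,r_k}\sum_{t=1}^k(x_{j,t}-x^*)\longrightarrow N\Big(0,\ \frac2{3-2\alpha}\,D\,\Sigma(x^*)D^T\Big)\qquad\text{stably on }\mathcal B.$$

*Proof.* By (16), the number of times in $(n,2n]$ that are not good is $O(n^{-2s+2\alpha-\varepsilon^2})=O(n^{1-\varepsilon^2/2})$. At every time, $\|\bar x_t-Q_*(\zeta_{t-1})\|=O(\sqrt{V_{t-1}})=O(t^{-s})$. Summing over dyadic blocks, and using Lemma 7 at the good times, gives
$$\frac1k\sum_{t\le k}\|\bar x_t-Q_*(\zeta_{t-1})\|=o(r_k)+O(k^{-s-\varepsilon^2/2})=o(r_k).$$
The average of $\|x_{j,t}-\bar x_t\|$ is $O_{\mathbb P}(\alpha_k)$, and the average of $\|\zeta_{t-1}-\zeta_\infty\|$ is $O_{\mathbb P}(r_k)$. Differentiating $Q_*$ and using (16), we obtain
$$\frac1k\sum_{t\le k}(x_{j,t}-x^*)=-D\sum_{t\ge1}\min\{t/k,1\}P\eta_t+o_{\mathbb P}(r_k).$$
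The terms with $t\le\sqrt k$ have variance $o(r_k^2)$, and
$$\sum_t\alpha_t^2\min\{t/k,1\}^2\sim\Big(1+\frac{2\alpha-1}{3-2\alpha}\Big)r_k^2=\frac{2r_k^2}{3-2\alpha}.$$
Lemma 5 completes the proof. ∎

Since $2/(3-2\alpha)>1$, averaging does not improve the rate here, and it strictly increases every nonzero limit variance.

## 5 Examples

**Example 1 (dependence on the step-size).** Take $m=1$, $\mathcal X=[-1,1]^2$, $\psi=\frac12\|\cdot\|^2$ and $f(u,v)=v^n/n$ with $n\ge4$ even. Let $G(u,v;\xi)=(\xi,v^{n-1})$ with $\xi$ standard normal, $z_0=(0,\frac12)$ and $a\le1$.

With positive probability the first coordinate converges to a point of $(-1,1)$. Its error is then eventually a Gaussian tail sum with standard deviation $r_k$. The second coordinate obeys $v_{k+1}=v_k-\alpha_kv_k^{n-1}$, so $v_k^{2-n}\asymp\Gamma_k$. The best possible exponent is therefore
$$\min\Big\{\alpha-\frac12,\ \frac{1-\alpha}{n-2}\Big\}.$$
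Both terms in (13) are thus needed, and $\Lambda$ must depend on the problem. Theorems 2–4 fail for $\alpha>n/(2n-2)$, so their thresholds cannot be bounded away from $1/2$ uniformly over problems.

**Example 2 (continuity of the regularizer is not enough).** Take $m=1$, $\mathcal X=[1,3]\times[0,1]$, $f(u,v)=v$ with exact gradients, $z_0=(2,0)$, and
$$\psi(u,v)=\tfrac12(u^2+v^2)-\sqrt{u/(2-\log v)},$$
extended continuously to $v=0$. The square root is a geometric mean of two concave functions, so $\psi$ is strongly convex. For large $k$ the optimality conditions are
$$u_k-2=\frac1{2\sqrt{u_k(2-\log v_k)}},\qquad v_k+\Gamma_{k-1}=\frac{\sqrt{u_k}}{2v_k(2-\log v_k)^{3/2}} .$$
Hence $u_k-2\asymp(\log k)^{-1/2}$, and Theorem 1 fails without Assumption 2.

**Example 3 (semidefinite constraints).** Let $\mathcal X$ be the set of positive semidefinite matrices of trace one, and let the weights be doubly stochastic. Take $f_j(x)=\langle W_j,x\rangle$ and $G_j=W_j+\xi_j$, where $\xi_j$ is a standard Gaussian vector in the space of symmetric matrices. Suppose the least eigenvalue of $\sum_jW_j$ is double. Then $\mathcal X^*$ is a disc of radius $1/\sqrt2$.

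For the Euclidean regularizer, Assumption 7(ii) holds and $Q_*$ is the projection onto this disc. Two cases occur, each with positive probability.

- If $\|\zeta_\infty\|<1/\sqrt2$, the limit has rank two and the covariance in (18) is $P/m$.
- If $\|\zeta_\infty\|>1/\sqrt2$, the limit has rank one. The covariance is $(2m\|\zeta_\infty\|^2)^{-1}$ times the projector onto the tangent line of the boundary circle.

For the von Neumann regularizer, consider any definable $f$ on this set that is invariant along its solutions. Then $\mathcal X^*=\mathcal X\cap\operatorname{aff}\mathcal X^*$. The regularizer has slope $-\infty$ toward any point that enlarges the range of the matrix. So $Q_*(\zeta)$ has maximal rank in $\mathcal X^*$ and lies in $\operatorname{ri}\mathcal X^*$, where $\psi$ is smooth. Assumption 7(i) therefore holds with $\mathbb P(\mathcal B)=1$.

## Appendix

### A Proof of Lemma 1

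(i) The computation follows [1]. Row stochasticity, Assumption 4 and Minkowski's inequality give
$$(\mathbb E\omega_k^2)^{1/2}\le\sqrt\rho\,(\mathbb E\omega_{k-1}^2)^{1/2}+C\alpha_k .$$
Hence $\mathbb E\omega_k^2\le C\alpha_k^2$. Averaging (2) gives the stated recursion with
$$\eta_k=\frac1m\sum_i\Big(\sum_j[A_k]_{ji}-1\Big)(z_{i,k-1}-\bar z_{k-1})-\gamma_k\sum_j\big(G_j(x_{j,k};\xi_{j,k})-g_j(x_{j,k})\big).$$
Both parts have conditional mean zero, and $\mathbb E\|\eta_k\|^2\le C\alpha_k^2$.

The $g_j$ are bounded and the $f_j$ are Lipschitz on $\mathcal X$. Therefore
$$\sum_j\langle g_j(x_{j,k}),\bar x_k-x\rangle\ge f(\bar x_k)-f(x)-C\omega_{k-1}.$$
Insert this into (3) and sum. This proves (5) with $\nu_k:=C\gamma_k\omega_{k-1}+\|\bar z_k-\bar z_{k-1}\|^2/(2\sigma)$.

(ii) Since $\sum_tt^{2s}\alpha_t^2<\infty$, almost surely
$$\sum_tt^{2s}\big(\omega_t^2+\nu_t+\mathbb E[\|\eta_t\|^2\mid\mathcal F_{t-1}]\big)<\infty .$$
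So $\omega_k=O(k^{-s})$ and $\sum_{t>k}\nu_t=O(k^{-2s})$.

Let $u_t$ be bounded and predictable. On the event $\{u_t=O(t^{-\delta})\}$, the martingale $\sum_tt^{s+\delta}\langle\eta_t,u_t\rangle$ has summable conditional variances, so it converges a.s. Summation by parts gives
$$\sup_l\Big|\sum_{t=k+1}^l\langle\eta_t,u_t\rangle\Big|=O(k^{-s-\delta}).$$
Constant vectors $u_t$, with $\delta=0$, give the bound on $\sum\eta_t$.

Now let $t'$ be the largest power of two not exceeding $t$, and write
$$\bar x_t-x=(\bar x_t-\bar x_{t'})+(\bar x_{t'}-x^\circ)+(x^\circ-x).$$
The first term is predictable and $O(t^{-\delta})$. The second is constant on each dyadic block, and any interval within the $n$th block contributes $O(2^{-n(s+\delta)})$. The third contributes $O(k^{-s})\|x-x^\circ\|$. Adding these bounds proves (6). ∎

### B Proof of Lemma 2

(i) By convexity, $L_\tau$ contains a positive multiple of $\mathcal X$, so $w_\tau$ is a norm. For $z\ne0$, facts (H1) and (H2) give $w_\tau(z)\sim c(z)\tau^{e(z)}$ as $\tau\downarrow0$, with $c(z)>0$ and $e(z)\ge0$.

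The sets $\{z:e(z)\ge e\}\cup\{0\}$ are nested subspaces. Thus $e(\cdot)$ takes finitely many values $e_1<\dots<e_n$. Let $E_1\supset\dots\supset E_n$ be the corresponding subspaces, and put $E_{n+1}:=\{0\}$. Define $H$ to be multiplication by $e_i$ on $E_i\cap E_{i+1}^\perp$. Every eigenvector $z$ then has eigenvalue exactly $e(z)$. Since $w_\tau(z)\to\max_{\mathcal X^*}|\langle z,\cdot\rangle|$, we have $e(z)>0$ if and only if $z\perp\mathcal Y$. So $\ker H=\mathcal Y$.

The sets $\tau^{-H}L_\tau$ form a definable family. They are uniformly bounded, as their coordinates along eigenvectors show. Their support functions converge pointwise by (H2), and hence uniformly on the unit sphere. So the sets converge to a compact convex definable set $L_*$. The function $h$ is definable and tends to zero, so $h(\tau)\le C\tau^{b_0}$ for some $b_0>0$. Decrease $b_0$ so that it is at most one and at most every nonzero eigenvalue of $H$.

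We claim that $L_*$ spans $\mathbb R^d$. For $0<u\le1$, the inclusion $L_{u\tau}\subset L_\tau$ gives $u^HL_*\subset L_*$ in the limit. Hence the span of $L_*$ and its orthogonal complement are $H$-invariant. A nonzero complement would contain an eigenvector $z$. But $\max_{L_*}|\langle z,\cdot\rangle|=c(z)>0$, which proves the claim.

It follows that $\|z\|\le C\max_{\tau^{-H}L_\tau}|\langle z,\cdot\rangle|$ uniformly for small $\tau$. For $\tau$ bounded away from zero the same is immediate. Replacing $z$ by $\tau^Hz$ gives $\|\tau^Hz\|\le Cw_\tau(z)$. Finally, the identity $\langle z,x\rangle=R(0,z)-R(x,z)+\psi(x)-\psi(0)$ gives $w_\tau(z)\le C\bar R_\tau(z)$.

(ii) If $x$ is a $\tau$-lift of $y$, then $\|x-\tau^Hy\|\le h(\tau)$ and $\|\tau^Hy-Py\|\le C\tau^{b_0}$. Letting $\tau\downarrow0$ shows that $Py\in\mathcal X^*$. Conversely $\mathcal X^*\subset L_*$, because $\tau^{-H}$ fixes $\mathcal X^*$. So $PL_*=\mathcal X^*$.

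The expression inside the absolute value in (8) equals
$$\psi(x)-\psi(Py)-\langle\tau^Hz,\ \tau^{-H}x-y\rangle .$$
Assumption 2 and part (i) bound it as required.

(iii) Put $\pi(u):=R(Py,z)-\langle u^Hz^\perp,y\rangle$. For $0<t\le1$,
$$\pi(tv)=R(Py,z)+\sum_{e_i>0}c_it^{e_i}.$$
The functions $1$ and $t^{e_i}$, $e_i>0$, are linearly independent. Thus $\sum|c_i|\le C\sup_{(0,v]}|\pi|$, where $C$ depends only on the exponents. Hence
$$|\pi(u)-R(Py,z)|\le C(u/v)^b\sup_{(0,v]}|\pi| .$$
By (8), $|R(x(u'),z)-\pi(u')|\le Cv^b\bar R_v(z)$ for all $u'\le v$. These two bounds give (9). Take $C_1\ge2$ larger than all the constants above. ∎

### C Proof of Lemma 3

Put
$$J_n:=\sum_{k_{n-1}<t\le k_n}\gamma_t\Delta(\bar x_t),\qquad\epsilon_n(q):=k_n^{-s}\big(k_n^{-\delta}+\|q-x^\circ\|\big).$$
By (7), $J_n\to0$. Since $s+\delta\le2\lambda$ and $\kappa M^{2c_0}<1$,
$$\kappa^n+\sum_{i=0}^n\kappa^i\epsilon_{n-i}(q)\le C\epsilon_n(q).\tag{20}$$
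Apply (5) and (6) to epoch $n-i$, multiply by $\kappa^i$, and sum over $i$. This gives
$$U_n(q)+J_n\le U_{n-1}(q)+K\epsilon_n(q),\qquad q\in\mathcal X^*,\tag{21}$$
which contains (11).

For large $n$ we have $\Gamma_{k_n}-\Gamma_{k_{n-1}}\ge M^n/2$. So some $t\in(k_{n-1},k_n]$ satisfies
$$\Delta(\bar x_t)\le\tau:=2M^{-n}(J_n+\kappa^n).$$
Choose $y\in L_*$ and $u$-lifts $x(u)$ of $y$ with $x(\tau)=\bar x_t$. Put $q=q_n:=Py$. Since $\|q-\bar x_t\|\le C_1\tau^b=O(\kappa^n)$, the first part of (12) holds.

We compare earlier times with larger sublevel sets. Set $l_0:=t-1$ and $l_i:=k_{n-i}$ for $1\le i\le n$. For $0\le i\le n$ put
$$v_i:=M^{i+1}\tau,\qquad S_i:=\sup_{0<u\le v_i}R(x(u),\bar z_{l_i}).$$
For large $n$ we have $v_i\le M^{i-n}\le1$. Moreover $\Gamma_{l_i}\le M^{n-i}+\gamma_1$, so
$$\Gamma_{l_i}v_i\le2M(J_n+\kappa^n)+\gamma_1v_i .$$
In particular, (7) gives $S_i\le\bar R_{v_i}(\bar z_{l_i})\le K$.

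Since $R(x(\tau),\bar z_{l_0})=0$, inequality (9) with $u=\tau$ and $v=v_0$ yields
$$R(q,\bar z_{l_0})\le\kappa S_0+Kv_0^b.\tag{22}$$

Let $i<n$ and $u\le v_i$. Apply (5) and (6) at $x(u)$ from time $l_{i+1}$ to time $l_i$. Then apply (9) at $\bar z_{l_{i+1}}$ with $v=v_{i+1}$. Taking the supremum over $u$, we obtain
$$S_i\le R(q,\bar z_{k_{n-i-1}})+\kappa S_{i+1}+2M(J_n+\kappa^n)+K\big(\epsilon_{n-i-1}(q)+v_i^b\big).$$
Multiply by $\kappa^{i+1}$ and sum over $i<n$. We use (20), the bound $2\kappa/(1-\kappa)\le1$, and
$$\sum_{i=0}^n\kappa^iv_i^b\le M^{-bn}\sum_{i=0}^nC_1^i\le2\kappa^n .$$
The result is $\kappa S_0\le\kappa U_{n-1}(q)+MJ_n+K\epsilon_n(q)$.

Insert this into (22), and pass from $l_0$ to $k_n$ by (5) and (6). Since $U_n=R(\cdot,\bar z_{k_n})+\kappa U_{n-1}$ and $\kappa\le1/4$, we get
$$U_n(q)\le\tfrac12U_{n-1}(q)+MJ_n+K\epsilon_n(q).$$
Adding $M$ times (21) cancels $J_n$. Dividing by $M+1$ proves (12). ∎

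### D Proof of Lemma 4

The vectors $(q_n,1)$ span a space of dimension $r\le d+1$. Among them choose a basis of maximal volume. By Cramer's rule, the coordinate vector $p_n$ of $(q_n,1)$ in this basis lies in $[-1,1]^r$. Let $b_i\in\mathbb R^r$ list the values of $B_i$ at the chosen points. Then $B_i(q_n)=\langle b_i,p_n\rangle$.

Put $W_n:=(v^2/r)I+\sum_{i>n}b_ib_i^T$. Nonnegativity, the first hypothesis and the Cauchy–Schwarz inequality give
$$p_n^TW_np_n\le\Big(v+\sum_{i>n}B_i(q_n)\Big)^2\le c^{-2}\langle b_n,p_n\rangle^2\le c^{-2}(b_n^TW_n^{-1}b_n)(p_n^TW_np_n).$$
Hence $\det W_{n-1}=(1+b_n^TW_n^{-1}b_n)\det W_n\ge(1+c^2)\det W_n$.

The diagonal entries of $W_0$ are at most $T^2$. Hadamard's inequality now gives $(1+c^2)^N(v^2/r)^r\le T^{2r}$, which implies the claim. ∎

### E Proof of Lemma 5

Under double stochasticity, $\eta_t$ contains only sampling noise. The matrices $\Sigma_t:=\operatorname{Cov}(P\eta_t/\alpha_t\mid\mathcal F_{t-1})$ are uniformly bounded, and they converge a.s. to $\Sigma(x^*)$ by Theorem 1. The conditional $p$th moments of $\eta_t/\alpha_t$ are also bounded.

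Write $v_t:=u^T\Sigma_tu$, $l:=l_k$ and $a_t:=a_{k,t}$. Taylor's formula gives
$$\Big|\mathbb E[e^{ia_t\langle u,P\eta_t\rangle/\alpha_t}\mid\mathcal F_{t-1}]-e^{-a_t^2v_{l+1}/2}\Big|\le a_t^2|v_t-v_{l+1}|+C|a_t|^{\min\{p,3\}} .$$
Replacing the factors one at a time yields
$$\mathbb E\Big|\mathbb E[e^{i\langle u,Y_k\rangle}\mid\mathcal F_l]-e^{-v_{l+1}/2}\Big|\le\mathbb E\sup_{t>l}|v_t-v_{l+1}|+C\max_t|a_t|^{\min\{p,3\}-2}\to0 .$$
This proves the first assertion. Stable convergence follows by testing against events in $\bigcup_l\mathcal F_l$ and approximating. ∎

### F Proof of Lemma 6

If $\mathcal Y=\{0\}$, parts (i) and (ii) hold with $\mathcal Z=\emptyset$. So assume $\mathcal Y\ne\{0\}$ for these parts.

(i) The map $F$ is definable, has a closed graph, and takes nonempty values in the compact set $L_*$. By (H4), its points of discontinuity form a meagre definable set. Let $\mathcal Z$ be the closure of the union of this set and the set where $Q_*$ is not locally $C^1$. By (H3), $\mathcal Z$ has empty interior in $\mathcal Y$. Define
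$$\phi(u):=\sup\Big\{\frac{\min\{1,\operatorname{dist}(\zeta,\mathcal Z)\}}{1+\|\zeta\|}\operatorname{dist}(y,F(\zeta)):\ y\in L_*,\ \zeta\in\mathcal Y,\ \|Py-Q_*(\zeta)\|\le u\Big\}.$$
Then $\phi(u)\to0$ as $u\downarrow0$. Otherwise a sequence of pairs would converge to some $(y,\zeta)$ with $\zeta\notin\mathcal Z$ and $y\in F(\zeta)$, while its distances stayed bounded away from zero. That contradicts continuity of $F$ at $\zeta$. By (H2), $\phi(u)\le Cu^\chi$ for some $\chi>0$, which proves (i).

(ii) We adapt an argument used to exclude atoms in urn models [19]. By (H3), it suffices to treat one $C^1$ submanifold $\mathcal Z_0\subset\mathcal Y$ of positive codimension.

Since $f$ is invariant along its solutions, $\zeta_\infty-\zeta_k=\sum_{t>k}P\eta_t$. Let $\Pi_k$ be the conditional law of $(\zeta_\infty-\zeta_k)/r_{k+1}$ given $\mathcal F_k$. These laws have uniformly bounded second moments. By Lemma 5, along a deterministic subsequence they converge weakly, almost surely, to the nondegenerate law $N(0,\Sigma(x^*))$ on $\mathcal Y$.

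On the event $\{\zeta_\infty\in\mathcal Z_0\}$, Lévy's zero–one law gives
$$\Pi_k\big((\mathcal Z_0-\zeta_k)/r_{k+1}\big)=\mathbb P(\zeta_\infty\in\mathcal Z_0\mid\mathcal F_k)\to1\quad\text{a.s.}$$
On the same event, the part of $(\mathcal Z_0-\zeta_k)/r_{k+1}$ inside any fixed ball lies in a slab of width $o(1)$. The slab is perpendicular to a fixed normal of $\mathcal Z_0$ at $\zeta_\infty$. Along the subsequence, the $\Pi_k$-mass of such slabs tends to zero uniformly in their position. The mass outside the ball can be made arbitrarily small. This contradicts the last display unless the event is null.

(iii) We use the doubling property of convex functions of finite type (cf. [20]). Put $\varphi(x):=f(x)-f(0)-\langle\nabla f(0),x\rangle\ge0$. On $\mathcal X$, both $\varphi$ and $\langle\nabla f(0),\cdot\rangle$ lie between $0$ and $\Delta$. By convexity and analyticity, the zero set of $\varphi$ is a subspace, and $\varphi$ is invariant under translations by it.

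For a unit vector $e$ orthogonal to this subspace, let $c_i(e)$ be the Taylor coefficients of $t\mapsto\varphi(te)$ at zero. They do not all vanish. By compactness, there is $n$ such that $\sum_{i\le n}|c_i(e)|$ is bounded away from zero. Since $\varphi(te)$ is nondecreasing for $t\ge0$, equivalence of norms on polynomials of degree at most $n$ gives
$$\varphi(te)=\max_{0\le u\le t}\varphi(ue)\asymp\sum_{i\le n}|c_i(e)|t^i$$
for small $t>0$, uniformly in $e$. The same sum bounds $\varphi(\pm2te)$ up to a constant. For $t$ bounded away from zero we use compactness. Hence $\varphi(\pm2x)\le C\varphi(x)$ on $\mathcal X$. Finally,
$$\pm\langle\nabla\varphi(x),x'\rangle\le\varphi(x\pm x')\le\tfrac12\varphi(2x)+\tfrac12\varphi(\pm2x')\le C(\Delta(x)+\Delta(x')),$$
and $|\langle\nabla f(0),x'\rangle|\le\Delta(x')$. ∎

### G Proof of Lemma 7

Choose $\alpha_1\le\alpha_0$ so that $\alpha<\alpha_1$ implies $8\varepsilon<b$ and, in case (ii), $34\varepsilon<\chi b_0$. At a large good time $t$ put
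$$x:=\bar x_t,\quad z:=\bar z_{t-1},\quad\hat q:=Q_*(z),\quad\tau:=t^{\varepsilon^2-\alpha}\le t^{-1/2}.$$
Then $\tau^b=o(r_t^2)$, $\bar R_\tau(z)\le K$, and $V:=R(\hat q,z)=O(t^{-2s})$. The point $x$ is a $\tau$-lift of some $y\in L_*$. With $q:=Py$ we have $\|x-q\|=O(\tau^{b_0})$. It remains to show that $\ell:=\|q-\hat q\|$ is $o(r_t)$. We may assume $\ell>0$.

*Case (i).* Since $\hat q\to x^*\in\operatorname{ri}\mathcal X^*$, there is a random $\varrho>0$ such that eventually $q^\circ:=\hat q+\varrho(\hat q-q)/\ell\in\mathcal X^*$. With $\vartheta:=\ell/(\varrho+\ell)$, the point
$$x':=(1-\vartheta)x+\vartheta q^\circ=\hat q+(1-\vartheta)(x-q)$$
is feasible. Hölder continuity of $\psi$ and $R(x,z)=0$ give $\langle z,x-q\rangle=R(q,z)+O(\tau^b)$. Therefore
$$0\le R(x',z)=V-(1-\vartheta)R(q,z)+O(\tau^b).$$
By (3) and (4), $R(q,z)\ge V+\sigma\ell^2/2$. Hence $\ell^2=O(\ell V+\tau^b)$, and so $\ell=O(V+\tau^{b/2})=o(r_t)$.

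*Case (ii).* We first bound $\tau^Hz^\perp$. Put $\beta:=8\varepsilon/b_0<1$ and $l:=\lceil t^{1-\beta}\rceil$. The gradients $\nabla f_j$ are Lipschitz on $\mathcal X$, and $\sum_i\gamma_i\omega_{i-1}<\infty$ a.s. Also $P\nabla f=0$. So Lemma 1 gives
$$z^\perp=\bar z_l^\perp-\sum_{l<i<t}\gamma_i\nabla f(\bar x_i)+O(1),$$
where the bounded remainder lies in $\mathcal Y^\perp$. We apply $\tau^H$ to the three terms.

- By Lemma 2(i) and (7), $\|\Gamma_l^{-H}\bar z_l\|\le K$. Since $\alpha<3/4$ and $\Gamma_t\tau\to0$, we have $\Gamma_l\tau=O(t^{-\beta/4})$. Hence $\|\tau^H\bar z_l^\perp\|\le K(\Gamma_l\tau)^{b_0}=O(t^{-2\varepsilon})$.
- By Lemmas 2(i) and 6(iii), $\|\tau^H\nabla f(\bar x_i)\|\le C(\Delta(\bar x_i)+\tau)$. By (16), the sum contributes $O(l^{-2s}+\Gamma_t\tau)$.
- The remainder contributes $O(\tau^{b_0})$.

Together these give $\|\tau^Hz^\perp\|=O(t^{-2\varepsilon+17\varepsilon^2/b_0})$.

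By (3), $\ell=O(\sqrt V+\tau^{b_0})=O(t^{-s})$. Since $\zeta_{t-1}\to\zeta_\infty\notin\mathcal Z$, Lemma 6 supplies $\hat y\in L_*$ with $P\hat y=\hat q$ and $\|y-\hat y\|=O(t^{-\chi s})$. Let $x'$ be a $\tau$-lift of $\hat y$. Apply (8) to $x$ and $x'$, and use $R(x,z)=0\le R(x',z)$. This gives
$$\frac\sigma2\ell^2\le R(q,z)-R(\hat q,z)\le\|\tau^Hz^\perp\|\,\|y-\hat y\|+O(\tau^b).$$
Since $\chi s>\chi\varepsilon/2>17\varepsilon^2/b_0$, the right side is $o(r_t^2)$. ∎

### H Results on definable sets and set-valued maps

An o-minimal expansion of the real field is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. It is polynomially bounded if every definable function of one variable grows at most polynomially at infinity. The semialgebraic sets and the globally subanalytic sets are examples. The latter include graphs of analytic functions over compact semialgebraic sets. We use the following facts.

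**(H1)** [21] Sets and functions described by first-order formulas in definable objects are definable. This covers suprema, closures and pointwise limits of definable families.

**(H2)** [21, 22] In a polynomially bounded structure, a definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $c\tau^e$ as $\tau\downarrow0$, where $c\ne0$, $e\in\mathbb R$, and $\tau\mapsto\tau^e$ is definable.

**(H3)** [21] The boundary of a definable set has empty interior. If a definable set has empty interior, so does its closure, and both are finite unions of embedded $C^1$ submanifolds of positive codimension. A definable map on $\mathbb R^n$ is $C^1$ outside a closed definable set with empty interior.

**(H4)** [23] An upper semicontinuous map from $\mathbb R^n$ to the nonempty compact subsets of a compact metric space is continuous in the Hausdorff metric at every point outside a meagre set.
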